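# Wide Networks Can Forget Their Top Eigenfunction: A Sharp Stopping Time for Spectral Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowman and Montúfar proved that a network of width $m$ learns the top eigenfunctions of its Neural Tangent Kernel (NTK) as the kernel predicts, up to a stopping time of order $m^{1/4}$. We show that the best possible exponent is $1$. For every $\delta>0$ we construct a fixed softplus convolutional architecture and, for each large width, a regression problem on three points. Gradient flow learns the top eigenfunction and retains it until time $m$. By time $m^{1+\delta}$ the learned coefficient has returned to within $\delta$ of zero, and it stays there for any prescribed polynomial time. This happens even with infinitely many noiseless samples, and at times when the kernel dynamics have fitted the entire target. Conversely, deep networks with fully connected, convolutional and residual layers retain their top eigenfunctions up to time $m/\operatorname{polylog}(m)$, given enough samples.

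## 1 Introduction

Neural networks tend to fit the simple parts of a target first (Rahaman et al., 2019). For wide networks this tendency has a precise form: each eigenfunction of the NTK (Jacot et al., 2018) is learned at a rate given by its eigenvalue. Arora et al. (2019) and Cao et al. (2021) proved such statements on the training set. Bowman and Montúfar (2022b) proved one over the whole input distribution, for deep architectures and arbitrary bounded targets.

Their theorem holds up to a stopping time $T$ and requires width $m=\tilde\Omega(T^4)$ at fixed accuracy. For the top eigenfunctions one might expect the stopping time to be an artifact of the proof. These components are learned in constant time, and errors along them are damped most strongly. With infinite data there is no overfitting, and the test loss can only decrease.

We show that the stopping time is necessary and determine its exponent. Fitting a direction with a very small eigenvalue can move every hidden unit into a region where the network no longer distinguishes two inputs that it originally distinguished with ease. The network then lowers its loss by giving up the top eigenfunction.

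### 1.1 Our Contributions

- We construct a softplus network that learns the top NTK eigenfunction and has forgotten it by time $m^{1+\delta}$, for every sample size $n\in[m,\infty]$ (Theorem 3.2).
- We prove that the projected bound of Bowman and Montúfar holds with width linear in the stopping time, for their whole class of architectures (Theorem 3.3).
- We conclude that the exponent $4$ in their width requirement can be lowered to $1$ for this bound, and no further (Corollary 3.4).

### 1.2 Related Work

**Duration of the kernel regime.** Boix-Adserà and Littwin (2023), sharpening Chizat et al. (2019), bound the distance between a two-layer network and its linearization by $O(T/\sqrt m)$. Nguyen and Mücke (2023) and Zhou et al. (2026) transfer kernel risk bounds to shallow and deep networks, respectively, under source conditions on the target. Section 3.2 compares these results with ours.

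**Unlearning.** Using dynamical mean field theory, Montanari and Urbani (2025) find that two-layer networks unlearn features while overfitting on time scales of order $m$. Imai et al. (2026) study the loss of alignment between first-layer weights and a teacher direction. In our example the quantity lost is the leading spectral coefficient of the prediction, and the loss occurs under the population gradient flow.

**Failure of wide networks to fit.** Holzmüller and Steinwart (2022) and Boursier and Flammarion (2024) exhibit wide ReLU networks that become trapped at essentially linear predictors. Our network also loses the ability to distinguish inputs, but only after a long kernel phase whose length we control.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of any array. The inner product and norm of $L^2(X,\rho)$ are $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $m$, $n$ or time. The symbol $o(1)$ refers to $m\to\infty$, uniformly in the other variables, and $\tilde\Omega$ hides logarithms.

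### 2.2 NTK Dynamics

Let $\hat\rho$ be the empirical measure of $n$ independent samples from $\rho$. The case $n=\infty$ means $\hat\rho=\rho$. The parameters $\theta\in\mathbb R^p$ follow the gradient flow of
$$\Phi(\theta)=\tfrac12\int (f(x;\theta)-f^*(x))^2\,d\hat\rho(x).$$
By Cauchy–Schwarz, for $s\le t$,
$$|\theta_t-\theta_s|^2\le (t-s)\int_s^t|\dot\theta|^2=(t-s)\big(\Phi(\theta_s)-\Phi(\theta_t)\big).\tag{1}$$

Put $f_t=f(\cdot;\theta_t)$, $r_t=f_t-f^*$, $K_t(x,x')=\langle\nabla_\theta f(x;\theta_t),\nabla_\theta f(x';\theta_t)\rangle$ and $K^\infty=\mathbb EK_0$. For a continuous positive semidefinite kernel $K$, let $T_K$ and $T_n$ be its integral operators with respect to $\rho$ and $\hat\rho$. Let $T_n^t$ be the operator of $K_t$ with respect to $\hat\rho$. The eigenpairs of $T_K$ are $(\sigma_k,\phi_k)$, in decreasing order, and $P_k$ projects onto the first $k$ eigenfunctions.

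Since $\partial_tr_t=-T_n^tr_t$, Duhamel's formula gives the damped deviations inequality of Bowman and Montúfar (2022a):
$$\|P_k(r_t-e^{-T_Kt}r_0)\|_\rho\le\frac{1-e^{-\sigma_kt}}{\sigma_k}\,\sup_{s\le t}\|(T_K-T_n^s)r_s\|_\rho.\tag{2}$$

### 2.3 Applicable Architectures

We use the class of Bowman and Montúfar (2022b). Starting from $\alpha^{(0)}=x$, set
$$\alpha^{(l)}=\omega\big(m_{l-1}^{-1/2}W^{(l)}\star\alpha^{(l-1)}\big)+\iota_l\alpha^{(l-1)},\qquad f=m_L^{-1/2}\langle v,\alpha^{(L)}\rangle.$$
Here $\star$ is a matrix product or a convolution, and $\iota_l\in\{0,1\}$ marks residual layers. Convolutional feature maps are flattened before the readout, and their width is the number of channels. All hidden widths lie between $m$ and $O(m)$. Depth, filter sizes and input size are fixed, and all parameters are trained.

Our example has one convolutional layer with filter size one. An input consists of $Q$ pixels $x^{(j)}\in\mathbb R^d$, and
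$$f(x;\theta)=\frac1{\sqrt m}\sum_{i=1}^m\sum_{j=0}^{Q-1}v_{ij}\,\omega\Big(\frac{\langle W_i,x^{(j)}\rangle}{\sqrt d}\Big),\qquad\omega(z)=\log(1+e^z).\tag{3}$$

## 3 Main Results

We work under the hypotheses of the original theorem.

**Assumption 3.1.** The activation is $C^2$, and $\omega,\omega'$ are Lipschitz. The set $X$ is compact, $\rho$ has full support, and $f^*$ is bounded. The initialization is antisymmetric (Zhang et al., 2020): the model is $(f(x;\theta')-f(x;\theta''))/\sqrt2$, and both copies start from the same standard Gaussian vector.

In the main theorem, a function on three points is written as its vector of values.

**Theorem 3.2 (Forgetting).** *Let $\delta\in(0,1)$ and $A\ge2$. There are $d$, $Q$ and a ball in $\mathbb R^{d\times Q}$ with the following property. For every large $m$ the ball contains points $\xi_0,\xi_1,\xi_2$ such that the network (3), with $K=K^\infty$,*
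$$X=\{\xi_0,\xi_1,\xi_2\},\qquad\rho=(\tfrac12,\tfrac14,\tfrac14),\qquad f^*=(1,-2,4),$$
*satisfies the statements below.*

1. *The kernel is strictly positive definite on $X$, with $\sigma_1\ge1$ and $|\langle f^*,\phi_1\rangle_\rho|\ge\frac12$. Moreover $\|e^{-T_Kt}r_0\|_\rho=o(1)$ for $t\ge m^{1+\delta}$.*

*For every $n\in[m,\infty]$, the following hold with probability $1-o(1)$.*

2. *For all $t\in[\sqrt m,m]$, we have $f_t=(1,1,1)+o(1)$ and $\langle r_t,\phi_1\rangle_\rho=o(1)$.*
3. *For all $t\in[m^{1+\delta},m^A]$, we have $f_t=(0,0,4)+o(1)$, and*
$$|\langle f_t,\phi_1\rangle_\rho|\le\delta,\qquad\|P_1(r_t-e^{-T_Kt}r_0)\|_\rho\ge\tfrac12.$$

The next result shows that forgetting cannot occur much earlier. It concerns the bound
$$\|P_k(r_t-e^{-T_Kt}r_0)\|_\rho^2\le\Big[\frac{1-e^{-\sigma_kt}}{\sigma_k}\Big]^2\Big[C\|K-K_0\|_{\rho\otimes\rho}^2+\epsilon\Big]\quad\text{for all }t\le T\text{ and all }k.\tag{4}$$
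Theorem 3.5 of Bowman and Montúfar (2022b) gives (4) when $m=\tilde\Omega(T^4/\epsilon^2)$ and $n=\tilde\Omega(T^2/\epsilon^2)$.

**Theorem 3.3 (Retention).** *Take any architecture of Section 2.3, any fixed continuous positive semidefinite kernel $K$, and $1\le T\le m$. With probability at least $1-C/m$, the bound (4) holds with*
$$\epsilon=C\log m\,\Big[\frac Tm+\frac Tn+\frac{T^2}m\min\Big\{1,\frac{p\log(mn)}n\Big\}\Big].$$
*The last two terms vanish when $n=\infty$. The constants depend only on the architecture apart from its width, and on bounds for $\sup_X|x|$, $\|f^*\|_\infty$ and $\sup_XK(x,x)$.*

### 3.1 Interpretation and Consequences

**Scaling with respect to width.** Since $p=O(m^2)$, the last term in Theorem 3.3 is at most $T^2/\sqrt n$ up to logarithms. Thus $m=\tilde\Omega(T/\epsilon)$ and $n=\tilde\Omega(T^4/\epsilon^2)$ suffice for (4). So do $m=\tilde\Omega(T^2/\epsilon)$ and $n=\tilde\Omega(T/\epsilon)$.

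Call an exponent $a>0$ *admissible* if for every architecture there is $b$ such that $m=\tilde\Omega(T^a\epsilon^{-b})$ guarantees (4), with probability at least $1/2$, for all sufficiently large $n$. Constants may depend on the quantities listed in Theorem 3.3.

**Corollary 3.4.** *The exponent $a$ is admissible if and only if $a\ge1$.*

*Proof.* Theorem 3.3 covers $a\ge1$. If $a<1$, choose $\delta$ with $a(1+\delta)<1$ and apply Theorem 3.2 with $T=m^{1+\delta}$ and $\epsilon=1/8$. The width condition holds for large $m$. For (3), $K_0$ is an average of $m$ independent kernels with bounded second moments, so $\|K^\infty-K_0\|_{\rho\otimes\rho}\to0$ in probability. At $k=1$ and $t=T$, the bound (4) would give $1/4\le1/8+o(1)$. ∎

**What the network trades.** In Theorem 3.2 the population loss falls from $11/4$ to $9/4$, and then to $3/4$. During the second descent the error along $\phi_1$ returns almost to its initial value. The kernel dynamics have loss $o(1)$ by then, so the adaptation of the kernel delays fitting by an arbitrarily large polynomial factor.

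**Observation 3.5.** *Spectral bias is reversible. Continued training on the same distribution can remove the component that was learned first.*

### 3.2 Technical Comparison to Prior Work

For bounded targets at fixed accuracy, and up to logarithms, Bowman and Montúfar (2022a) reach times of order $m^{1/2}$ for shallow underparameterized networks. Zhou et al. (2026) compare deep networks with empirical kernel gradient descent up to times of order $m^{1/4}$. Nguyen and Mücke (2023) allow width linear in time when the target lies in the RKHS of the kernel. Theorem 3.3 needs no regularity of the target, but at long times it controls only the top eigenspaces. Its proof combines known tools, and its role here is to show that the example is tight.

The closest lower bound is that of Boix-Adserà and Littwin (2023). They show that their estimate, which corresponds to $T\asymp\sqrt m$, is attained by a quadratic model with one parameter. That model's only kernel eigenvalue is $1/T$, so the example does not constrain (4) for eigenvalues of constant size. Theorem 3.2 concerns a standard randomly initialized network and an eigenvalue of at least one. We know of no earlier lower bound of this kind.

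## 4 Proof Sketch

**A gate and a slow direction.** The points $\xi_0$ and $\xi_1$ differ substantially, but in only one pixel, which we call the gate. The points $\xi_1$ and $\xi_2$ differ by slightly less than $m^{-1/2}$ in the other pixels. The target has a large component along this slow direction.

**Closing the gate.** To fit the slow direction, each channel grows a pair of vectors $(a,u)$ exponentially, as in a linear network (Saxe et al., 2014). The curvature of softplus converts this growth into an increase of another filter weight $w$. By weight sharing, $w$ also acts on the gate, where it drives the activation toward zero. Since $a$ and $u$ have large constant dimension, even the slowest channel lags only slightly behind the others.

**The top directions do not resist.** The main step is to show that the much stronger forces fitting the top eigenfunctions do not hold back a single channel. Their gradients are almost orthogonal to the slow motion. This closes the gate in every channel while the slow direction has been fitted only to a negligible extent.

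**Forgetting.** The network must now give almost equal outputs at $\xi_0$ and $\xi_1$, so fitting $\xi_1$ destroys the fit at $\xi_0$. A conservation law keeps the gate closed. It is a version of layer balancedness (Du et al., 2018) for nonhomogeneous activations, of the type found by Zhao et al. (2023).

## 5 Conclusion and Future Directions

The top NTK eigenfunctions are retained for a time essentially linear in the width, and in general for no longer. It remains open whether a fully connected network can forget equally early, since our construction uses weight sharing.

**Limitations.** The sizes $d$ and $Q$ and the radius of the inputs are large constants depending on $\delta$ and $A$. The three points depend on $m$, so the lower bound concerns guarantees that are uniform over input distributions, as the original one is. We prove forgetting for a polynomially long time, not forever. We do not claim that the sample requirement in Theorem 3.3 is optimal.

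## References

- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. Preprint, 2024.
- B. Bowman, G. Montúfar. Implicit bias of MSE gradient optimization in underparameterized neural networks. arXiv:2201.04738, 2022a.
- B. Bowman, G. Montúfar. Spectral bias outside the training set for deep networks in the kernel regime. arXiv:2206.02927, 2022b.
- Y. Cao, Z. Fang, Y. Wu, D.-X. Zhou, Q. Gu. Towards understanding the spectral bias of deep learning. IJCAI, 2021.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
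- D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. JMLR, 2022.
- S. Imai, S. Nishiyama, M. Imaizumi. Dichotomy of feature learning and unlearning. arXiv:2602.07378, 2026.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
- A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269, 2025.
- M. Nguyen, N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044, 2023.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- N. Rahaman et al. On the spectral bias of neural networks. ICML, 2019.
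- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- Y. Zhang, Z.-Q. J. Xu, T. Luo, Z. Ma. A type of generalization error induced by initialization in deep neural networks. MSML, 2020.
- B. Zhao, I. Ganev, R. Walters, R. Yu, N. Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. ICLR, 2023.
- J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.

# Appendix

- Appendix A defines the example.
- Appendix B analyzes a reference flow driven only by the slow direction.
- Appendix C analyzes the actual gradient flow.
- Appendix D proves the two theorems.

In Appendices A to D.1, $m$ is sufficiently large and constants may depend on $\delta$ and $A$.

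## A The Construction

### A.1 Parameters and Data

Fix the constants
$$N=\lceil1600A/\delta\rceil+1,\quad q=\lceil17600N/\delta\rceil,\quad d=q+1,\quad Q=q+2,\quad B=20\sqrt Q/\delta.$$
With $M=2m$, define
$$\Lambda=M^{\delta/400},\quad\tau_1=\log\Lambda,\quad\nu=\Lambda^{-60},\quad\eta=\nu M^{-1/2},\quad\kappa=(\log M)^{-3}.$$
These choices ensure
$$\Lambda^{400}\le M,\qquad\Lambda^{N-1}\ge M^{4A},\qquad M^{22N/q}\le\Lambda^{1/2}.\tag{5}$$

Let $\zeta_1,\dots,\zeta_d\in\mathbb R^q$ be the rows of a matrix whose columns form an orthonormal basis of $(1,\dots,1)^\perp\subset\mathbb R^d$. The pixels of the three inputs, as elements of $\mathbb R\times\mathbb R^q$, are as follows.

| Input | Pixel $0$ (the gate) | Pixel $j$, $1\le j\le d$ |
|---|---|---|
| $\xi_0/\sqrt d$ | $(-B,0)$ | $(\kappa,-\eta\zeta_j)$ |
| $\xi_1/\sqrt d$ | $(-N\kappa,0)$ | $(\kappa,-\eta\zeta_j)$ |
| $\xi_2/\sqrt d$ | $(-N\kappa,0)$ | $(\kappa,\eta\zeta_j)$ |

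The inputs lie in a ball independent of $m$.

We use the following properties of softplus:
$$1-\omega'(z)=\frac1{1+e^z},\qquad\omega''=\omega'(1-\omega'),\qquad\omega(z),\omega'(z)\le e^z,\qquad|\omega''(z)|,|\omega'''(z)|\le e^{-|z|}.$$
Also $\omega(z)\ge e^z\log2$ for $z\le0$.

### A.2 Coordinates

Negate the readout weights of the second copy of the network. The model becomes (3) with $M$ channels, where channel $i+m$ starts at $(W_i,-v_i)$. In each channel write
$$W=(w,u)\in\mathbb R\times\mathbb R^q,\qquad b=v_0,\qquad c=d^{-1/2}\sum_{j\ge1}v_j,\qquad a=\sum_{j\ge1}v_j\zeta_j.$$
The change to $\vartheta=(a,u,w,b,c)$ is orthogonal, so it preserves gradient flow and the Gaussian law. Throughout, $z=\kappa w$.

Let $\psi(w)=\omega(-N\kappa w)$ and $\chi(w)=\omega(-Bw)-\psi(w)$. Define
$$h(\vartheta)=\sqrt d\,c\,\omega(z)+b\psi(w),\qquad g(\vartheta)=b\chi(w),\qquad\ell(\vartheta)=\langle a,u\rangle\omega'(z),$$
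$$H=\frac1{\sqrt M}\sum_ih(\vartheta_i),\qquad G=\frac1{\sqrt M}\sum_ig(\vartheta_i),\qquad D=\frac\eta{\sqrt M}\sum_i\ell(\vartheta_i).$$
In Appendices A to C, $r_k$ denotes the current residual at $\xi_k$. Taylor expansion in $\eta$ gives
$$r_0=H+G-D+R_1-1,\qquad r_1=H-D+R_1+2,\qquad r_2=H+D+R_2-4.\tag{6}$$
Here $R_k=\eta^2M^{-1/2}\sum_i\varrho_k(\vartheta_i)$, with
$$\varrho_k=\sum_{j\ge1}v_j\langle\zeta_j,u\rangle^2\int_0^1(1-y)\,\omega''\big(z+(-1)^ky\eta\langle\zeta_j,u\rangle\big)\,dy.$$
Whenever $\eta|u|\le1$,
$$|\varrho_k|+|\nabla\varrho_k|\lesssim(1+|a|+|c|)(1+|u|)^2e^{-|z|}.\tag{7}$$

Let $\pi_k=\hat\rho(\{\xi_k\})$, and put
$$\mu=\pi_0r_0+\pi_1r_1+\pi_2r_2,\qquad\lambda=\pi_0r_0,\qquad F=\pi_0r_0+\pi_1r_1-\pi_2r_2.$$
The gradient flow is exactly
$$\dot\theta=-V+F\nabla D+\mathsf e,\qquad V=\mu\nabla H+\lambda\nabla G,\qquad\mathsf e=-\tfrac{\mu+F}2\nabla R_1-\tfrac{\mu-F}2\nabla R_2.\tag{8}$$

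## B The Reference Flow

For $n\ge m$, the following events have probability $1-o(1)$.

- **(E1)** Every channel satisfies $|\vartheta_i(0)|\le\log M$ and $|u_i(0)+a_i(0)|\ge M^{-2/q}$. At least $M/50$ channels have $w_i(0)\ge2$.
- **(E2)** $|\pi_k-\rho(\{\xi_k\})|\le M^{-1/3}$ for $k=0,1,2$.

Indeed, $u_i(0)+a_i(0)$ has bounded density on $\mathbb R^q$, so its norm is below $M^{-2/q}$ with probability $O(M^{-2})$. The other claims follow from Gaussian tails, $\mathbb P(w_i(0)\ge2)>0.022$, and Hoeffding's inequality. We assume both events from now on.

Let $\bar\vartheta_i(\tau)$ solve $\bar\vartheta_i'=\nabla\ell(\bar\vartheta_i)$ with $\bar\vartheta_i(0)=\vartheta_i(0)$, and write $\bar\theta=(\bar\vartheta_i)_i$. The *tube at $\tau$* is the convex set $\{\theta:\max_i|\vartheta_i-\bar\vartheta_i(\tau)|\le1/2\}$. The size of the gate features is measured by
$$\gamma=\gamma(\tau)=e^{-2N\tau}.$$

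**Lemma B.1.** *Let $0\le\tau\le\tau_1$. Every channel of a point in the tube at $\tau$ satisfies the following.*

1. *$w\ge w(0)-1$ and $2\tau-\frac{22}q\log M\le z\le2\tau+1$.*
2. *$|\ell|\le\Lambda^3$, $|\nabla\ell|\le\Lambda^2$, $\|\nabla^2\ell\|_{op}\le10$ and $|\varrho_k|+|\nabla\varrho_k|\le\Lambda^4$.*
3. *The function $h$ and its first two derivatives have norm at most $\Lambda$. The same holds for $g$ with bound $\Lambda\gamma$.*

*Moreover, at $\tau=\tau_1$ we have $|\bar u_i-\bar a_i|=o(1)$ and $\Lambda^{1/2}\le|\bar u_i+\bar a_i|\le2\Lambda\log M$.*

*Proof.* First consider the reference trajectory itself, dropping the bars. The coordinates $b,c$ are constant, and
$$a'=\omega'(z)u,\qquad u'=\omega'(z)a,\qquad z'=\kappa^2\langle a,u\rangle\omega''(z).$$
With $s=\int_0^\tau\omega'(z)\le\tau$, we get $u\pm a=e^{\pm s}(u(0)\pm a(0))$. Since $(1+e^z)\omega''=\omega'$, the quantity $z+e^z-\kappa^2|u|^2/2$ is conserved. Hence $w\ge w(0)-\kappa|u(0)|^2/2=w(0)-o(1)$, and
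$$z+e^z=1+o(1)+\tfrac12\kappa^2|u|^2.\tag{9}$$
In particular $z\ge-o(1)$ and $s\ge\tau/3$. Since $\kappa|u|=o(e^\tau)$, we also have $z\le2\tau+o(1)$.

Next, $\kappa|u|\ge\frac\kappa2M^{-2/q}e^s-o(1)$. Using $z\le e^z$ in (9), we obtain $e^z\ge M^{-5/q}e^{2s}$. Therefore
$$\tau-s=\int_0^\tau\frac{dy}{1+e^{z(y)}}\le\int_0^\infty\min\{1,M^{5/q}e^{-2y/3}\}\,dy\le\frac8q\log M.$$
It follows that $z\ge2\tau-\frac{21}q\log M$. Passing to the tube changes $w$ by at most $1/2$ and $z$ by $o(1)$, which proves part 1. The bounds on $s$, together with (5), prove the final assertion.

In the tube, $|a|,|u|\lesssim\Lambda\log M$. By (9) and $\kappa|a-u|=o(1)$, we also have $\kappa^2|a|^2,\kappa^2|u|^2\le5e^z$. The $(a,u)$ block of $\nabla^2\ell$ has norm at most $1$. The part coupling $w$ to $(a,u)$ has norm at most $\sqrt{10}$, and the $(w,w)$ entry is at most $5$ in absolute value. These bounds and (7) give part 2.

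The function $\psi$ and its first two derivatives are bounded by $e^{-Nz}$. The function $\omega(-Bw)$ and its first two derivatives are bounded by $C(\log M)e^{-Nz}$. To see this, use $e^{-Bw}\le e^{-Nz}$ when $w\ge0$, and $|w|\le\log M+1$ when $w<0$. By part 1 and (5), $e^{-Nz}\le\Lambda^{1/2}\gamma$. Since $|b|,|c|,|z|\lesssim\log M$, part 3 follows. ∎

**Lemma B.2.** *In the tube at $\tau\le\tau_1$, for any real $\mu,\lambda$, the $(b,c)$ components of $\mu\nabla H+\lambda\nabla G$ have total norm $\gtrsim|\mu|+\gamma|\lambda|$.*

*Proof.* The $c_i$ component is $\mu\sqrt{d/M}\,\omega(z_i)$, and $\omega(z_i)\ge1/2$. This controls $|\mu|$.

The $b_i$ component is $M^{-1/2}(\mu\psi(w_i)+\lambda\chi(w_i))$. At least $M/50$ channels have $w_i\ge1$. For these, $0\le\psi(w_i)\le1$ and
$$|\chi(w_i)|\ge(\log2-e^{-(B-1)})e^{-Nz_i}\ge\tfrac12e^{-N}\gamma.$$
This controls $\gamma|\lambda|$. ∎

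We next record a cancellation along the reference flow. With all terms evaluated at $\bar\theta(\tau)$, set
$$Z(\tau)=1+|H|+\frac{|G|}\gamma+\frac1{\sqrt M}\Big|\sum_i(\nabla h\cdot\nabla\ell)(\bar\vartheta_i)\Big|+\frac1{\gamma\sqrt M}\Big|\sum_i(\nabla g\cdot\nabla\ell)(\bar\vartheta_i)\Big|.$$

**Lemma B.3.** *Conditionally on (E1), the following event has probability $1-o(1)$.*

- **(E3)** $\int_0^{\tau_1}Z^2\,d\tau\le\Lambda^8$.

*Proof.* The only variable shared by $\ell$ and either of $h,g$ is $w$. Thus $h$, $g$, $\nabla h\cdot\nabla\ell$ and $\nabla g\cdot\nabla\ell$ are all linear in $(b,c)$.

Negating $(b,c)$ in channels $i$ and $i+m$ preserves the initial law, the event (E1), and the reference paths of $(a,u,w)$. Conditionally on everything except these $m$ signs, each of the four sums in $Z$ is a Rademacher sum. By Lemma B.1 its coefficients, including the normalization, are at most $2\Lambda^3/\sqrt M$. Hence $\mathbb EZ^2\lesssim\Lambda^6$, and Markov's inequality applies. ∎

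## C The Training Dynamics

Assume (E1)–(E3). Since $\Phi$ decreases, the three residuals are bounded for all time. Define the clock
$$\tau(t)=\frac\nu M\int_0^tF.$$

### C.1 Closing the Gate

**Lemma C.1.** *There is $t_1\in[M,M\Lambda^{61}]$ with $\tau(t_1)=\tau_1$ and $\max_i|\vartheta_i(t_1)-\bar\vartheta_i(\tau_1)|=o(1)$. For all $t\in[M^{1/3},t_1]$ we have $f_t=(1,1,1)+o(1)$.*

*Proof.* Put $\Delta=\theta_t-\bar\theta(\tau(t))$ and $I(t)=M^{-1/2}\int_0^t|V|$. By (8),
$$\dot\Delta=-V+F\big(\nabla D(\theta)-\nabla D(\bar\theta)\big)+\mathsf e.\tag{10}$$
Let $[0,t_1]$ be the maximal interval on which
$$\tau\le\tau_1,\qquad\tfrac12\le F\le3,\qquad\max_i|\Delta_i|\le\tfrac12,\qquad I\le\Lambda^{-1}.\tag{11}$$
It has positive length because $F(0)=1+o(1)$. Also $t_1\le2\tau_1M/\nu\le M\Lambda/\nu$. We show that the last three conditions hold strictly on this interval.

**Step 1: preliminary bounds.** Lemma B.1 gives
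$$|D|\le\nu\Lambda^3,\quad|\nabla D|\le\eta\Lambda^2,\quad|R_k|\le M^{-1/2},\quad|\nabla R_k|\le M^{-1},\quad|\mathsf e_i|\le M^{-3/2}.$$
Let $\pi_{12}=\pi_1+\pi_2$ and $\bar r=(\pi_1r_1+\pi_2r_2)/\pi_{12}$. Then
$$\Phi=U+\frac{\pi_1\pi_2}{2\pi_{12}}(r_1-r_2)^2,\qquad U=\tfrac12(\pi_0r_0^2+\pi_{12}\bar r^2).$$
By (6), $r_1-r_2=6+o(1)$. Monotonicity of $\Phi$ gives $U\le U(0)+o(1)=\frac12+o(1)$, so $|r_0|\le\sqrt2+o(1)$. Thus $F=\frac32+\frac12r_0+o(1)$ lies in $[0.7,2.3]$.

Write $r_0=H+G-1+S_0$ and $\bar r=H-1+S_1$, where
$$S_0=R_1-D,\qquad S_1=\frac{(\pi_1-\pi_2)(3-D)+\pi_1R_1+\pi_2R_2}{\pi_{12}}.$$
These satisfy $|S_k|\lesssim\nu\Lambda^3$ and $|\nabla S_k|\lesssim\eta\Lambda^2$. Lemmas B.1 and B.2 give
$$|\mu|+\gamma|\lambda|\lesssim|V|,\qquad|V_i|\lesssim\Lambda M^{-1/2}|V|.\tag{12}$$
Finally, $|V|\le|\dot\theta|+C\eta\Lambda^2$ and $\eta^2t_1\le\nu\Lambda$. From (1) and (E3),
$$\int_0^{t_1}|V|^2\,dt\lesssim1,\qquad\int_0^{t_1}Z^2\,dt\le2M\Lambda^8/\nu.\tag{13}$$

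**Step 2: the mean square deviation is small.** We have
$$\mu H+\lambda G=\pi_0r_0(r_0+1-S_0)+\pi_{12}\bar r(\bar r+1-S_1)\ge\mu-\tfrac14\max_kS_k^2.$$
Taylor's theorem in the tube gives
$$\nabla H(\theta)\cdot\Delta=H(\theta)-H(\bar\theta)+O(\Lambda M^{-1/2}|\Delta|^2).$$
The same holds for $G$, with an additional factor $\gamma$ in the error. By (12),
$$-V\cdot\Delta\lesssim\nu^2\Lambda^6+|V|\big(Z+\Lambda M^{-1/2}|\Delta|^2\big).$$
Insert this in (10), and use $\|\nabla^2\ell\|_{op}\le10$ and $|\mathsf e||\Delta|\le M^{-1/2}\le\nu^2$. This yields
$$\frac d{dt}|\Delta|^2\le(20\dot\tau+C\Lambda\dot I)|\Delta|^2+C\nu^2\Lambda^6+C|V|Z.$$
By (13) and (5), $\int|V|Z\,dt\lesssim(M\Lambda^8/\nu)^{1/2}\le M\nu$. Grönwall's inequality and (11) now give
$$|\Delta|^2\lesssim\Lambda^{20}\cdot M\nu\Lambda^7=M\nu\Lambda^{27}.\tag{14}$$

**Step 3: the force $V$ causes little motion.** In the tube, $\nabla h\cdot\nabla\ell$ is $C\Lambda^3$-Lipschitz and $\nabla g\cdot\nabla\ell$ is $C\Lambda^3\gamma$-Lipschitz. Compare their sums with those at $\bar\theta$, using $\sum_i|\Delta_i|\le\sqrt M|\Delta|$ and (12). We obtain
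$$|V\cdot\nabla D|\lesssim|V|\,\eta M^{-1/2}(Z+\Lambda^3|\Delta|).$$
Also $\nabla U=V+O(\eta\Lambda^2\sqrt U)$. Take the inner product with (8) and apply Young's inequality. Using (14), $U\lesssim\sqrt U$ and $|\mathsf e|^2\le\eta^2\nu$, we find
$$\dot U\le-\tfrac12|V|^2+C\eta^2\Big(\frac{Z^2}M+\nu\Lambda^{33}+\Lambda^4\sqrt U\Big).\tag{15}$$

Suppose first that $t_1\ge M^{1/3}$. On $[0,M^{1/3}]$ we have $\gamma\ge1/2$, so (12) gives $U\lesssim|V|^2$. By (13), there is $t_0\le M^{1/3}$ with $U(t_0)\lesssim M^{-1/3}\le\nu^2$. Integrating (15) gives, for $t\in[t_0,t_1]$,
$$U(t)+\tfrac12\int_{t_0}^t|V|^2\lesssim\nu^2\Lambda^{34}+\nu\Lambda^5\sup_{[t_0,t_1]}\sqrt U.$$
Taking the supremum and absorbing the last term,
$$\sup_{[t_0,t_1]}U+\int_{t_0}^{t_1}|V|^2\lesssim\nu^2\Lambda^{34}.\tag{16}$$
Apply Cauchy–Schwarz separately on $[0,t_0]$ and $[t_0,t_1]$. Then
$$I(t_1)\le CM^{-1/3}+C\nu^{1/2}\Lambda^{35/2}\le\Lambda^{-12}.$$
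If $t_1<M^{1/3}$, the same bound on $I$ follows directly from (13).

**Step 4: every channel stays close.** By (10) and (12), for almost every $t$,
$$\frac d{dt}|\Delta_i|\le10\dot\tau|\Delta_i|+C\Lambda\dot I+M^{-3/2}.$$
Consequently $|\Delta_i|\lesssim\Lambda^{10}(\Lambda^{-11}+M^{-1/2}\Lambda^{61})\lesssim\Lambda^{-1}$.

Only the first condition in (11) can therefore end the interval. Hence $\tau(t_1)=\tau_1$ and $t_1\ge\tau_1M/(3\nu)\ge M$. By (16), both $r_0$ and $\bar r$ are $o(1)$ on $[M^{1/3},t_1]$. Together with (6), this gives $f_t=(1,1,1)+o(1)$. ∎

### C.2 Forgetting

**Lemma C.2.** *For all $t\in[M\Lambda^{121},M^A]$ we have $f_t=(0,0,4)+o(1)$.*

*Proof.* By (1), $|b_i|\le M^A$ whenever $t\le M^A$. If also $z_i\ge\tau_1$, then (5) bounds $b\psi$, $g$ and their gradients in channel $i$ by $CM^{-3A}e^{-z_i}$. Thus
$$t\le M^A\ \text{ and }\ \min_iz_i\ge\tau_1\quad\Longrightarrow\quad|G|+|\nabla G|=o(M^{-2A}).\tag{17}$$

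At time $t_1$, Lemmas B.1 and C.1 give
$$z_i\ge\tfrac32\tau_1,\quad|c_i|\lesssim\log M,\quad|u_i-a_i|=o(1),\quad4\le|u_i+a_i|\le\Lambda^2,\quad\mu=o(1),\quad F=\tfrac32+o(1).$$
Let $[t_1,t_2]$ be the maximal interval on which, for all $i$,
$$z_i\ge\tau_1,\quad|c_i|\le2w_i,\quad|a_i|,|u_i|\le\Lambda^{63},\quad|\mu|\le F,\quad t\le M\Lambda^{121},\quad F\ge M^{-A}.\tag{18}$$
We show that only the last condition can end this interval.

**Step 1: negligible terms.** For $z\ge\tau_1$ we have $w\ge1$ and $w^2e^{-z}=o(1)$. Thus (7) gives $|\varrho_k|+|\nabla\varrho_k|\le\Lambda^{189}/w$. It follows that
$$|R_k|=o(1),\qquad|\nabla R_k|\le\Lambda^{69}/M=o(\eta).$$
Also $|\nabla D|\lesssim\eta\Lambda^{126}=o(1)$. Collecting the gate and remainder terms into $\tilde{\mathsf e}_i$, equation (8) becomes
$$\dot\vartheta_i=-\mu\sqrt{d/M}\;\nabla[c\,\omega(z)](\vartheta_i)+\dot\tau\,\nabla\ell(\vartheta_i)+\tilde{\mathsf e}_i,$$
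where
$$\int_{t_1}^{t_2}w_i|\tilde{\mathsf e}_i|\,dt\lesssim M^{-3/2}\Lambda^{69}\cdot M\Lambda^{121}=o(1).\tag{19}$$

**Step 2: the growing weights stay bounded.** Put $s_i=\int_{t_1}^t\dot\tau\,\omega'(z_i)$. Since $\dot\tau>0$, we have $(\tau-\tau_1)/2\le s_i\le\tau-\tau_1$. Moreover,
$$\frac d{dt}(u_i\pm a_i)=\pm\dot s_i(u_i\pm a_i)+O(|\tilde{\mathsf e}_i|).$$
Variation of constants and (19) give
$$|u_i-a_i|\le1,\qquad3e^{s_i}\le|u_i+a_i|\le2\Lambda^2e^{s_i}.$$
Hence $|u_i|\ge1$ and $\langle a_i,u_i\rangle\ge2e^{2s_i}$, so $D\ge\nu e^{\tau-\tau_1}$. By (6) and boundedness of the residuals, $D\lesssim1$. Thus $e^{\tau-\tau_1}\lesssim\Lambda^{60}$ and $|a_i|,|u_i|\lesssim\Lambda^{62}$.

**Step 3: the gate stays closed.** Define
$$\Psi(w)=\int_0^w\frac{\omega(\kappa y)}{\kappa\,\omega'(\kappa y)}\,dy.$$
For $z\ge\tau_1$ we have $\Psi'(w)=(1+o(1))w$ and $\Psi(w)=(1+o(1))w^2/2$. The terms containing $\mu$ cancel exactly in
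$$\frac d{dt}\Big(\Psi(w_i)-\frac{c_i^2}2\Big)=\dot\tau\,\kappa\,\Psi'(w_i)\langle a_i,u_i\rangle\omega''(z_i)+O(w_i|\tilde{\mathsf e}_i|).$$
The first term on the right is nonnegative. By (19) and the bounds at $t_1$,
$$\Psi(w_i)-\frac{c_i^2}2\ge\frac{1-o(1)}2\Big(\frac{3\tau_1}{2\kappa}\Big)^2.$$
Therefore $z_i\ge\frac43\tau_1$ and $|c_i|\le(1+o(1))w_i$.

**Step 4: the inequality $|\mu|<F$ persists.** The $c$ components give $|\nabla H|\ge1$. Step 1 and (17) give $\nabla r_k=\nabla H+o(1)$ for every $k$.

Suppose that $|\mu|=F$ at some first time. Since $F\ge M^{-A}$, equations (8) and (17) give $\dot\theta=-\mu(\nabla H+o(1))$ at that time. Each $\dot r_k$ is then nonzero and has the sign of $-\mu$. If $\mu=F$, then $F-\mu=-2\pi_2r_2$ has positive derivative. If $\mu=-F$, then $F+\mu=2(\pi_0r_0+\pi_1r_1)$ has positive derivative. Neither quantity can reach zero from above with positive derivative, so $|\mu|<F$ throughout.

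**Step 5: convergence to the plateau.** Put $\pi_{01}=\pi_0+\pi_1$. Since $r_1-r_0=3-G$,
$$E:=\Phi-\frac{9\pi_0\pi_1}{2\pi_{01}}=\frac{(\mu+F)^2}{8\pi_{01}}+\frac{(\mu-F)^2}{8\pi_2}+O(|G|).\tag{20}$$
By (17) and (18), $E\asymp F^2$ on $[t_1,t_2]$.

The vector $V$ has no $a$ components. Since $|u_i|\ge1$, the $a$ components of (8) give $|\dot\theta|\ge\eta F/2-o(\eta)F$. Hence
$$\dot E=-|\dot\theta|^2\le-\eta^2E/C.$$
As $E\gtrsim M^{-2A}$, we obtain $t_2-t_1\lesssim\eta^{-2}\log M=M\Lambda^{120}\log M$. Thus $t_2<M\Lambda^{121}$. Every condition in (18) except the last is strict at $t_2$, so $F(t_2)=M^{-A}$ and $E(t_2)\lesssim M^{-2A}$.

**Step 6: the plateau persists.** Let $t\in[t_2,M^A]$. As long as $|\theta_t-\theta_{t_2}|\le1$, all $z_i$ exceed $\tau_1$. Then (17) and (20) give $E(t)\ge-M^{-2A}$, and (1) gives
$$|\theta_t-\theta_{t_2}|^2\le M^A\big(E(t_2)-E(t)\big)\lesssim M^{-A}.$$
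The trajectory therefore stays in this ball until time $M^A$. Since $E(t)\le E(t_2)$, equation (20) forces $\mu,F=o(1)$. Thus
$$r_2=o(1),\qquad\pi_0r_0+\pi_1r_1=o(1),\qquad r_1-r_0=3+o(1).$$
By (E2), $(r_0,r_1,r_2)=(-1,2,0)+o(1)$, which proves the claim. ∎

## D Main Results

### D.1 Proof of Theorem 3.2

The events (E1)–(E3) hold with probability $1-o(1)$. Since $M^{1/3}\le\sqrt m$ and $M\Lambda^{121}\le m^{1+\delta}$, Lemmas C.1 and C.2 give the two stated values of $f_t$. It remains to identify the spectrum.

**The top eigenfunction.** The readout weight of the gate gives $K^\infty(\xi_0,\xi_0)\ge\mathbb E\,\omega(-Bw)^2\ge B^2/2$. Hence $\sigma_1\ge\frac12K^\infty(\xi_0,\xi_0)\ge B^2/4$.

For the network (3), the kernel $K^\infty$ is continuous on $\mathbb R^{d\times Q}$ and independent of $m$. Since $\xi_1,\xi_2\to0$, we have $K^\infty(\xi_k,\xi_k)=Q(\log2)^2+o(1)\le Q$ for $k=1,2$. Taking the trace gives $\sigma_2\le Q/2$, so $\sigma_1$ is simple.

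Now use $\sigma_1\phi_1(\xi_k)^2\le K^\infty(\xi_k,\xi_k)$ and $\|\phi_1\|_\rho=1$. After choosing the sign of $\phi_1$,
$$|\phi_1(\xi_1)|,|\phi_1(\xi_2)|\le\frac{2\sqrt Q}B=\frac\delta{10},\qquad\phi_1(\xi_0)\ge1.4.$$
The eigenvalue equation and continuity of $K^\infty$ also give $\phi_1(\xi_1)-\phi_1(\xi_2)=o(1)$. Therefore
$$\langle f^*,\phi_1\rangle_\rho=\langle(1,1,1),\phi_1\rangle_\rho+o(1)\ge0.65-o(1),\qquad|\langle(0,0,4),\phi_1\rangle_\rho|\le\frac\delta{10}.$$
Since $e^{-\sigma_1t}=o(1)$ for $t\ge\sqrt m$, parts 2 and 3 follow.

**The smallest eigenvalue.** For $y\in\mathbb R^3$, at initialization and on (E1), equation (6) gives
$$\sum_ky_k\nabla_\theta f(\xi_k;\theta_0)=(y_0+y_1+y_2)\nabla H+y_0\nabla G+(y_2-y_1-y_0)\nabla D+O(|y|/M).$$
Lemma B.2 controls the first two coefficients through the $(b,c)$ components. With probability $1-o(1)$ we have $M^{-1}\sum_i|u_i(0)|^2\ge1$, and then the $a$ components of $\nabla D$ have norm at least $\eta/3$. On these events the displayed vector has norm $\gtrsim\eta|y|$.

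Squaring and taking expectations gives $\sigma_3\gtrsim\eta^2$. Since $\eta^2m^{1+\delta}\to\infty$, part 1 follows. ∎

### D.2 Stability of the Gradient

We return to the general architectures of Section 2.3. The use of entrywise bounds on backpropagated vectors in the next lemma follows Liu et al. (2020).

**Lemma D.1.** *Fix $C_1$. With probability at least $1-C/m$, for all $x\in X$ and all $\theta$ with $R=|\theta-\theta_0|\le C_1\sqrt m$,*
$$|\nabla_\theta f(x;\theta)|\lesssim1,\qquad|\nabla_\theta f(x;\theta)-\nabla_\theta f(x;\theta_0)|\lesssim R\sqrt{\frac{\log m}m}.$$

*Proof.* It suffices to treat one copy of the network, and we may assume that $m$ is large. Let $J_l$ be the linear map $m_{l-1}^{-1/2}W^{(l)}\star$. Standard Gaussian norm bounds give, with probability $1-Ce^{-m/C}$,
$$\|J_1\|_{op}\lesssim\sqrt m,\qquad\|J_l\|_{op}\lesssim1\ \ (l\ge2),\qquad|v|\lesssim\sqrt m.$$
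These bounds persist throughout the ball, because $|W\star\alpha|\lesssim|W||\alpha|$. In particular $|\alpha^{(l)}|\lesssim\sqrt{m_l}$.

Let $h_l=J_l\alpha^{(l-1)}$, $\beta_l=\partial f/\partial\alpha^{(l)}$ and $g_l=\omega'(h_l)\odot\beta_l$. Then
$$\beta_L=v/\sqrt{m_L},\qquad\beta_{l-1}=J_l^Tg_l+\iota_l\beta_l,$$
$$\langle\nabla_{W^{(l)}}f,Y\rangle=m_{l-1}^{-1/2}\langle g_l,Y\star\alpha^{(l-1)}\rangle,\qquad\nabla_vf=\alpha^{(L)}/\sqrt{m_L}.$$
Thus $|\beta_l|,|g_l|\lesssim1$ for $l\ge1$, which proves the first claim.

At initialization, condition on hidden weights satisfying the norm bounds. Each coordinate of $\beta_l(x)$, $l\ge1$, is then a centered Gaussian in $v$ with variance $O(1/m)$. The recursions also show that $x\mapsto\beta_l(x)$ is $C\sqrt m$-Lipschitz when $|v|\lesssim\sqrt m$. A union bound over a $1/m$-net of $X$, which has polynomial size, gives
$$\max_{l\ge1}\,\sup_x\|\beta_l(x;\theta_0)\|_\infty\lesssim\sqrt{\log m/m}$$
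with probability $1-C/m$.

Let $\Delta$ denote change from $\theta_0$ to $\theta$. Forward induction gives $|\Delta h_l|,|\Delta\alpha^{(l)}|\lesssim R$. In the backward direction, $|\Delta\beta_L|\le R/\sqrt m$ and
$$|\Delta g_l|\lesssim|\Delta\beta_l|+\|\beta_l(\theta_0)\|_\infty|\Delta h_l|,\qquad|\Delta\beta_{l-1}|\lesssim|\Delta g_l|+|\Delta\beta_l|+R/\sqrt m\quad(l\ge2).$$
Hence $|\Delta g_l|\lesssim R\sqrt{\log m/m}$. Substitution into the gradient formulas proves the second claim. ∎

### D.3 Proof of Theorem 3.3

Condition on an initialization satisfying Lemma D.1. By (1), the trajectory up to time $T$ lies in the ball of radius $R=C\sqrt T$ about $\theta_0$. By (2), it suffices to bound $(T_n-T_n^s)r_s$ and $(T_K-T_n)r_s$ for $s\le T$.

**Change of the kernel.** The training loss is bounded. Cauchy–Schwarz and Lemma D.1 therefore give
$$\|(T_n-T_n^s)r_s\|_\rho^2\lesssim\|K-K_s\|_{\rho\otimes\hat\rho}^2\lesssim\|K-K_0\|_{\rho\otimes\hat\rho}^2+\frac{T\log m}m.$$
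The first term on the right is an average of $n$ independent bounded nonnegative variables. By Bernstein's inequality, it is at most $2\|K-K_0\|_{\rho\otimes\rho}^2+C\log m/n$ with probability $1-1/m$.

**Sampling error.** This term vanishes when $n=\infty$. Otherwise we use Hoeffding's inequality in Hilbert space (Pinelis, 1994): the mean of $n$ i.i.d. vectors of norm at most $S$ is within $CS\sqrt{y/n}$ of its expectation with probability at least $1-2e^{-y}$. Write
$$f(\cdot;\theta)-f^*=\langle\nabla_\theta f(\cdot;\theta_0),\theta-\theta_0\rangle-f^*+e_\theta.$$
Apply the inequality to $K(\cdot,x)\otimes\nabla_\theta f(x;\theta_0)$ and to $f^*(x)K(\cdot,x)$. With probability $1-C/m$, the images of the first two terms under $T_K-T_n$ have norm $\lesssim\sqrt{T\log m/n}$, uniformly over the ball.

By Lemma D.1, $\|e_\theta\|_\infty\le S:=CT\sqrt{\log m/m}$, so $\|(T_K-T_n)e_\theta\|_\rho\lesssim S$ always. The map $\theta\mapsto e_\theta$ is $C$-Lipschitz in the supremum norm. The ball has an $S/\sqrt n$-net whose cardinality has logarithm $O(p\log(mn))$. Hoeffding's inequality and a union bound over this net give, with probability $1-C/m$,
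$$\sup_\theta\|(T_K-T_n)e_\theta\|_\rho^2\lesssim\frac{T^2\log m}m\min\Big\{1,\frac{p\log(mn)}n\Big\}.$$
Adding these estimates and applying (2) proves the theorem. ∎
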